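# On the finite convergence of quantile closures for linear chance constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Quantile cuts are valid inequalities for a chance constrained problem in its original variables. Xie and Ahmed proved that iterating their closure yields the convex hull of the feasible region in the limit, and that the limit need not be attained. We determine when it is attained, for feasible and bounded mixed integer linear problems with rational data and finitely many scenarios. We first show that the inequalities obtainable in finitely many rounds form a computable finite union of relatively open polyhedral cones. We then prove that the convex hull is reached in finitely many rounds if and only if neither of two geometric obstructions is present. Finally, we show that deciding finite convergence is EXPTIME-complete, even when all variables are continuous, only right-hand sides are random, and the convex hull is the unit cube. For continuous problems of fixed dimension it can be decided in polynomial time. The first two results hold for every feasible finite system of rational polyhedral disjunctions over a polytope, so they also characterize when repeated sequential convexification of such a system terminates.

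## 1 Introduction

In a chance constrained problem (CCP), a decision must satisfy a random system of constraints with probability at least $1-\epsilon$, where $\epsilon\in(0,1)$. When the distribution consists of scenarios $i\in[N]:=\{1,\dots,N\}$ with probabilities $p_i$, the problem reads

$$\min_x\Big\{c^\top x:\ x\in S,\ \sum_{i:\,x\in\mathcal X^i}p_i\ge 1-\epsilon\Big\}.\tag{1}$$

We study the mixed integer linear case. Throughout the paper,

- $S=R^0\cap(\mathbb R^{n-\tau}\times\mathbb Z^\tau)$ for a rational polytope $R^0$;
- $\mathcal X^i=R^i\cap(\mathbb R^{n-\tau}\times\mathbb Z^\tau)$ for a rational polyhedron $R^i$, $i\in[N]$; and
- all polyhedra are given by inequalities, $c$, $p$ and $\epsilon$ are rational, and the feasible region $X$ of (1) is nonempty.

A *quantile cut* is an inequality $\alpha^\top x\ge\beta$ in which $\beta$ is the $(1-\epsilon)$-quantile of the single-scenario values $\min\{\alpha^\top x:x\in S\cap\mathcal X^i\}$. These cuts are projections of the mixing relaxations used in branch and cut for CCPs [11, 13]. Intersecting all of them gives the quantile closure $S^1$. Repeating the operation with $S^1$ in place of $S$, and so on, gives polytopes $S^1\supseteq S^2\supseteq\cdots$.

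Xie and Ahmed [16] proved that $S^r$ converges to $\operatorname{conv}(X)$, and that it does so finitely when $\tau=n$. They also gave a continuous example in the plane in which $S^r\neq\operatorname{conv}(X)$ for all $r$, and they proposed the study of the *quantile rank*, the least $r$ with $S^r=\operatorname{conv}(X)$. The most basic question about this rank is when it is finite. An inequality that is valid for no $S^r$ cannot be proved by any algorithm that uses only quantile cuts, however the cuts are selected.

The same question arises throughout disjunctive programming. Balas [2] showed that one pass of sequential convexification gives the convex hull when the disjunctions are facial, and Balas, Tama and Tind [3] characterized when one pass suffices. For repeated passes, convergence in the limit is known for broad classes of closures [1, 12]. Finite convergence can fail for split disjunctions [9], and for variable disjunctions it can fail even in pure integer programs [4]. The closest results to ours are the characterization of intersection cuts of infinite split rank by Basu, Cornuéjols and Margot [5], and Del Pia's characterization of finite rank for families of lattice-free polyhedra that contain the splits [10]. Both require all split disjunctions to be available, so they do not apply to scenario disjunctions. We know of no earlier criterion or decision procedure for the quantile closure or for a general finite family of disjunctions.

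Under the assumptions above, we prove the following.

1. The inequalities of finite quantile rank form a finite union of relatively open rational polyhedral cones, and this union can be computed (Theorem 1). In particular, it is decidable whether the bounds $\min\{c^\top x:x\in S^r\}$ ever reach the optimal value of (1).
2. The quantile rank is infinite if and only if the problem has a *tent* or a *cushion* (Theorem 2). These two configurations are defined by the scenario sets and $\operatorname{conv}(X)$, with no reference to the iteration.
3. Deciding whether the quantile rank is finite is EXPTIME-complete (Theorems 3 and 4). Hence no polynomial time algorithm exists, regardless of whether P equals NP. One does exist when $\tau=0$ and $n$ is fixed.
4. The quantile rank can be finite and yet $2^{\Omega(n)}$, with $\tau=0$ and $O(n^2)$ scenarios that are boxes with bounds in $\{-1,0,1,2\}$ (Corollary 2).

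Section 2 places quantile closures in the setting of disjunctive systems, where the first two results are proved. Section 3 describes the inequalities of finite rank, and Section 4 proves the criterion for finite convergence. Section 5 treats complexity, and Section 6 concludes.

## 2 Quantile closures and disjunctive systems

Let $\mathcal Z:=\{\mathcal C\subseteq[N]:\sum_{i\in\mathcal C}p_i\ge1-\epsilon\}$. A *minimal partial cover* is an inclusion-minimal subset of $[N]$ that meets every member of $\mathcal Z$. We need one result about quantile cuts.

**Proposition 1** *(Theorem 1, [16]) With $S^0=S$, for every $r\ge 1$,*
$$S^r=\bigcap_{\mathbf g}\operatorname{conv}\Big[\bigcup_{i\in\mathbf g}(S^{r-1}\cap\mathcal X^i)\Big],$$
*where $\mathbf g$ ranges over the minimal partial covers.*

**Definition 1** A *disjunctive system* consists of a finite indexed family $\mathcal P$ of nonempty rational polytopes in $\mathbb R^n$, called *pieces*, and a nonempty collection $\mathcal G$ of subfamilies of $\mathcal P$, such that $X:=\bigcap_{\mathbf g\in\mathcal G}\bigcup_{P\in\mathbf g}P$ is nonempty. A family $\mathcal Q\subseteq\mathcal P$ is *sufficient* if it has a member in every $\mathbf g\in\mathcal G$.

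A point lies in $X$ exactly when the pieces containing it form a sufficient family. Thus $K:=\operatorname{conv}(X)$ is a rational polytope.

**Definition 2** Let $K_0$ be a rational polytope containing all pieces in its interior, and put

$$K_r^{\mathbf g}:=\operatorname{conv}\Big[\bigcup_{P\in\mathbf g}(K_r\cap P)\Big],\qquad K_{r+1}:=\bigcap_{\mathbf g\in\mathcal G}K_r^{\mathbf g}.\tag{2}$$

For an affine function $h$, the inequality $h\le0$ has *finite rank* if it is valid for some $K_r$. The *rank* of the system is the least $r\ge1$ with $K_r=K$, or $\infty$ if there is none.

The $K_r$ are decreasing rational polytopes that contain $K$. For $r\geq 1$ they do not depend on the choice of $K_0$.

**Proposition 2** *Given a CCP, let the pieces of scenario $i$ be the nonempty sets obtained from $S\cap\mathcal X^i$ by fixing all integer variables. For each minimal partial cover, let the pieces of its scenarios form a member of $\mathcal G$. Then this system has feasible region $X$, and $K_r=S^r$ for all $r\ge1$. A family of pieces is sufficient if and only if the scenarios represented in it have total probability at least $1-\epsilon$.*

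*Proof* A member of $\mathcal Z$ meets every minimal partial cover. If $\mathcal C\notin\mathcal Z$, then $[N]\setminus\mathcal C$ meets every member of $\mathcal Z$, so it contains a minimal partial cover that $\mathcal C$ misses. This proves the description of sufficient families, and hence the statement about $X$. Since $S^{r}\subseteq R^0$, we have $S^{r}\cap\mathcal X^i=S^{r}\cap S\cap\mathcal X^i$. So $K_r=S^r$ follows from Proposition 1 by induction. $\square$

More generally, any feasible finite family of rational polyhedral disjunctions over a rational polytope gives a disjunctive system: intersect each term with the polytope. Examples are the grouped closures of [16, Section 6] and the variable disjunction closures of bounded mixed integer programs. If the disjunctions are imposed one at a time in cyclic order, the set obtained after $r$ passes lies between $K_{r|\mathcal G|}$ and $K_r$. So that procedure terminates exactly when the rank is finite.

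## 3 Inequalities of finite rank

In this section we homogenize. Each polytope $Q$ is replaced by the pointed cone in $\mathbb R^{n+1}$ generated by $Q\times\{1\}$, which we denote by the same letter. The empty set becomes $\{0\}$, affine functions become linear forms, and $K_r^{\mathbf g}=\sum_{P\in\mathbf g}(K_r\cap P)$.

We write $\operatorname{int}_L$ for the interior relative to $L$. For a convex cone $Q$ and $x\in Q$, let

$$T_xQ:=Q+\mathbb Rx=\{y:\ y+\lambda x\in Q\text{ for all large }\lambda\}.$$

**Lemma 1** *(i) $T_x$ commutes with finite intersections of convex cones containing $x$. If $L$ is a subspace and $x\in\operatorname{int}_L(Q\cap L)$, then $T_xQ=Q+L$.*

*Now let $Q_r$ be decreasing closed convex cones, each containing a subspace $M$.*

*(ii) If $\bigcap_rQ_r=M$, then $Q_r=M$ for all large $r$.*

*(iii) If $\pi$ is a linear map and $Q_r\cap\ker\pi=M$ for all large $r$, then $\bigcap_r\pi(Q_r)=\pi(\bigcap_rQ_r)$.*

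*Proof* Part (i) follows from the two expressions for $T_xQ$. For the other parts, pass to the quotient by $M$. Then (ii) follows from compactness of the unit sphere. In (iii), let $y\in\bigcap_r\pi(Q_r)$. The sets $Q_r\cap\pi^{-1}(y)$ are nonempty, closed, convex and decreasing. For large $r$ their recession cone is $\{0\}$, so they are compact and have a common point. $\square$

Our approach is to follow the faces of $K_r$ whose span never shrinks, together with their tangent cones.

**Definition 3** A subspace $L\subseteq\mathbb R^{n+1}$ is *persistent* if, for all large $r$, the cone $K_r\cap L$ is a face of $K_r$ and spans $L$. For persistent $L$ and $P\in\mathcal P$, let

$$C(L):=\bigcap_r(K_r+L),\qquad C_P(L):=\bigcap_r\big((K_r\cap P)+L\big).$$

The subspace $\{0\}$ is persistent, and every persistent subspace is rational. For large $r$ the cone $(K_r+L)/L$ is pointed, so $C(L)/L$ is closed and pointed.

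**Lemma 2** *Let $Y_r\subseteq K_r$ be decreasing nonempty sets, and let $F_r$ be the smallest face of $K_r$ containing $Y_r$. Then $\operatorname{span}F_r$ is eventually equal to a persistent subspace, which we denote by $\Lambda(Y_r)$.*

*Proof* The set $F_r\cap K_{r+1}$ is a face of $K_{r+1}$ containing $Y_{r+1}$, so $F_{r+1}\subseteq F_r$. Hence the spans stabilize. The limit is persistent because $F_r=K_r\cap\operatorname{span}F_r$. $\square$

For persistent $L$ and a piece $P$, put $L_P:=\Lambda(K_r\cap P\cap L)$. Then $L_P\subseteq L$. We call $P$ *inner* for $L$ if $L_P=L$. An inner piece meets $\operatorname{int}_L(K_r\cap L)$ for all large $r$, and hence for all $r$.

**Lemma 3** *Let $L$ be persistent, and let $M$ be the eventual span of $K_r\cap P\cap L$. Then*

$$C_P(L)=\big(C(L_P)\cap(P+M)\big)+L.\tag{3}$$

*Proof* Let $r$ be large and take $x\in\operatorname{relint}(K_r\cap P\cap L)$. Then $x$ lies in the relative interior of the smallest face of $K_r$ containing this set, which is $K_r\cap L_P$. By Lemma 1(i),

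$$Q_r:=(K_r\cap P)+M=T_x(K_r\cap P)=T_xK_r\cap T_xP=(K_r+L_P)\cap(P+M).$$

Moreover $Q_r\cap L=(K_r\cap P\cap L)+M=M$. Apply Lemma 1(iii) to the quotient map by $L$. $\square$

**Lemma 4** *Let $L$ be any subspace. Let $\mathcal Q$ be a sufficient family of pieces, each of which meets $\operatorname{int}_L(K_r\cap L)$ for every $r$. Then $\bigcap_{P\in\mathcal Q}(P+L)\subseteq K_r+L$ for every $r$.*

*Proof* Let $u$ be in the intersection. Then $u\in K_0+L$, since $K_0$ contains all pieces. Suppose that $u\in K_r+L$.

Given $\mathbf g\in\mathcal G$, choose $P\in\mathcal Q\cap\mathbf g$, a point $x\in P\cap\operatorname{int}_L(K_r\cap L)$, and $y\in P$ with $u-y\in L$. Then $y\in K_r+L=T_xK_r$, so $y+\lambda x\in K_r\cap P$ for large $\lambda$. Hence $u\in K_r^{\mathbf g}+L$.

Now take $x'\in\operatorname{int}_L(K_{r+1}\cap L)$. Every $K_r^{\mathbf g}$ contains $K_{r+1}$, so Lemma 1(i) gives

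$$u\in\bigcap_{\mathbf g}(K_r^{\mathbf g}+L)=\bigcap_{\mathbf g}T_{x'}K_r^{\mathbf g}=T_{x'}K_{r+1}=K_{r+1}+L.\qquad\square$$

The next result determines the limiting tangent cones by recursion on the dimension. For $L=\{0\}$ it says that $\bigcap_rK_r=K$, and its proof then reduces to the extreme point argument of [16, Theorem 2].

**Proposition 3** *For every persistent $L$,*

$$C(L)=L+\sum_{P\text{ not inner}}C_P(L)+\sum_{\mathcal Q}\ \bigcap_{P\in\mathcal Q}(P+L),\tag{4}$$

*where $\mathcal Q$ ranges over the sufficient families of inner pieces. In particular, $C(L)$ is a rational polyhedral cone.*

*Proof* Each summand lies in $C(L)$, by definition or by Lemma 4.

For the converse, fix $\mathbf g\in\mathcal G$. By (2),
$$K_{r+1}+L\subseteq\sum_{P\in\mathbf g}\big((K_r\cap P)+L\big).$$
For large $r$, the cones $((K_r\cap P)+L)/L$ all lie in the pointed cone $(K_r+L)/L$. So the addition map on their product vanishes only at the origin, and Lemma 1(iii) yields $C(L)\subseteq\sum_{P\in\mathbf g}C_P(L)$.

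Let $u$ generate an extreme ray of $C(L)/L$. Since each $C_P(L)$ is contained in $C(L)$, every $\mathbf g$ has a member $P_{\mathbf g}$ with $u\in C_{P_{\mathbf g}}(L)\subseteq P_{\mathbf g}+L$. If some $P_{\mathbf g}$ is not inner, then $u$ lies in the first sum in (4). Otherwise the $P_{\mathbf g}$ form a sufficient family of inner pieces, and $u$ lies in the second sum. A closed pointed cone is generated by its extreme rays, so (4) holds.

If $P$ is not inner, then $\dim L_P<\dim L$. The last assertion therefore follows from (3) and (4) by induction on $\dim L$. $\square$

**Proposition 4** *There are only finitely many persistent subspaces.*

*Proof* Let $L\ne\{0\}$ be persistent, and let $L_0$ be maximal among the persistent proper subspaces of $L$. Each cone $(K_r+L_0)\cap L$ spans $L$, so $C(L_0)\cap L\ne L_0$ by Lemma 1(ii). For large $r$, a linear form that exposes the face $K_r\cap L$ of $K_r$ also exposes $C(L_0)\cap L$ as a face of $C(L_0)$. Hence $L$ contains a vector $u$ that generates an extreme ray of $C(L_0)/L_0$.

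We show that $L_0$ and this ray determine $L$. Suppose that a persistent subspace $\widetilde L$ also contains $u$ and has $L_0$ as a maximal persistent proper subspace. Put $L':=\Lambda(K_r\cap L\cap\widetilde L)$. Then $L_0\subseteq L'\subseteq L\cap\widetilde L$. For each $r$ we can write $u=x+\ell$ with $x\in K_r$ and $\ell\in L_0$, and then $x\in K_r\cap L\cap\widetilde L$. So $u\in L'$ and $L'\neq L_0$. By maximality, $L=L'=\widetilde L$.

By Proposition 3, each $C(L_0)/L_0$ has finitely many extreme rays. Induction on the dimension completes the proof. $\square$

We can now describe the set $\mathcal I$ of all forms $h$ such that $h\le0$ has finite rank.

**Theorem 1** *For every disjunctive system, $\mathcal I$ is the finite union*

$$\mathcal I=\bigcup_{L\text{ persistent}}\{h:\ h=0\text{ on }L,\ \ h<0\text{ on }C(L)\setminus L\}\tag{5}$$

*of relatively open rational polyhedral cones. A description of $\mathcal I$ as a finite union of such cones can be computed. In particular, it is decidable whether a given rational inequality has finite rank.*

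*Proof* (i) We first prove (5). Let $h\in\mathcal I$. For large $r$ the sets $K_r\cap\{h=0\}$ are decreasing faces, so their eventual span $L$ is persistent. For large $r$, the form $h$ is negative on $K_r\setminus L$, and hence on $(K_r+L)\setminus L\supseteq C(L)\setminus L$.

Conversely, let $h=0$ on a persistent $L$ and $h<0$ on $C(L)\setminus L$. The cones $(K_r+L)\cap\{h\ge0\}$ intersect in $L$. By Lemma 1(ii) they equal $L$ for large $r$, so $h\le 0$ on $K_r$.

The remaining properties of the union follow from Propositions 3 and 4.

(ii) We turn to computability. Let $Q^\circ$ denote the cone of forms that are nonpositive on $Q$. Polyhedral duality applied to (2) gives

$$K_{r+1}^\circ=\sum_{\mathbf g\in\mathcal G}\ \bigcap_{P\in\mathbf g}(K_r^\circ+P^\circ).$$

Call a set $\mathcal J$ of forms *stable* if it is a convex cone containing $K_0^\circ$ and $\bigcap_{P\in\mathbf g}(\mathcal J+P^\circ)\subseteq\mathcal J$ for every $\mathbf g$. By the displayed identity, $\mathcal I=\bigcup_rK_r^\circ$ is the smallest stable set.

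The recursion (3)–(4) has depth at most $n+1$ and uses only sums and intersections. It therefore bounds the number of generators of each $C(L)$ by a computable function of $n$ and the numbers of pieces and their facets. The proof of Proposition 4 then bounds the number of persistent subspaces. So we can compute an integer $m$ such that $\mathcal I$ belongs to the class $\mathfrak J$ of unions of at most $m$ sets of the form

$$\{h:\ h(a_1)=\dots=h(a_{n+1})=0,\ h(b_1)<0,\dots,h(b_s)<0\},\qquad s\le m.$$

Consider the statement "$\mathcal J$ is stable and is contained in every stable member of $\mathfrak J$". For $\mathcal J\in\mathfrak J$ it holds exactly when $\mathcal J=\mathcal I$. When $\mathcal J$ has rational parameters it is a first-order sentence over the reals, and so it is decidable [15]. We enumerate the members of $\mathfrak J$ with rational parameters until the statement holds. By (i), the enumeration stops. $\square$

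## 4 Finite convergence of quantile closures

In this section we characterize finite rank without reference to the sequence $K_r$. Definitions and statements are again in $\mathbb R^n$.

**Definition 4** A *tent* is a pair $(F,d)$, where $F$ is a nonempty face of $K$ and $d\in\mathbb R^n$, such that

- the set $H:=\operatorname{aff}F+\{\lambda d:\lambda>0\}$ is disjoint from $K$; and
- the pieces that meet both $\operatorname{relint}F$ and $H$ form a sufficient family.

In a tent, the pieces hold up infeasible points on one side of a face. This is the mechanism in the example of Cook, Kannan and Schrijver [9], and it is analogous to the conditions in [5, 10]. The second obstruction keeps a whole neighborhood of certain boundary points from being cut off, and it can involve many faces at once.

**Definition 5** Let $A$ be an affine subspace. An affine function $h$ is a *support* at $v\in K\cap A$ if it is nonconstant on $A$, nonpositive on $K\cap A$, and zero at $v$. It is *crossed from* $O\subseteq K\cap A$ if the pieces that meet both $O\cap\{h=0\}$ and $A\cap\{h>0\}$ form a sufficient family. The pair $(A,O)$ is a *cushion* if

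- $K\cap A$ is a face of $K$, and $O$ is a union of relative interiors of faces of $K\cap A$;
- there is a support at some point of $O$; and
- every support at a point of $O$ is crossed from $O$.

**Lemma 5** *Let $A$ be an affine subspace, and let $O\subseteq K\cap A$ be contained in $\operatorname{int}_A(K_r\cap A)$. If every support at $v\in K\cap A$ is crossed from $O$, then $v\in\operatorname{int}_A(K_{r+1}\cap A)$.*

*Proof* Otherwise $v\notin\operatorname{int}_A(K_r^{\mathbf g}\cap A)$ for some $\mathbf g$. Then some affine $h$ is nonconstant on $A$, zero at $v$, and nonpositive on $K_r^{\mathbf g}\cap A\supseteq K\cap A$. This $h$ is a support at $v$. So some $P\in\mathbf g$ contains a point $w\in O$ with $h(w)=0$ and a point $w'\in A$ with $h(w')>0$. For small $\lambda>0$, the point $w+\lambda(w'-w)$ lies in $K_r\cap P\cap A\subseteq K_r^{\mathbf g}\cap A$. But $h$ is positive there, a contradiction. $\square$

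**Theorem 2** *A disjunctive system has finite rank if and only if it has no tent and no cushion. In particular, this criterion determines whether a CCP satisfying the assumptions of Section 1 has $S^r=\operatorname{conv}(X)$ for some $r$.*

*Proof* We first restate tents in the homogeneous notation of Section 3. Let $L$ be the span of a nonzero face $F$ of $K$. Every vector is congruent modulo $L$ to one of the form $u=(d,0)$. If $u\notin L$ and $Q$ is the cone over a polytope, then $u\in Q+L$ exactly when that polytope meets the set $H$ of Definition 4. So a tent amounts to a nonzero face $F$ and a vector

$$u\in\bigcap_{P\in\mathcal Q}(P+L),\qquad u\notin K+L,\tag{6}$$

where $\mathcal Q$ is a sufficient family of pieces that meet $\operatorname{relint}F$.

[Only if] Suppose there is a tent. Since $\operatorname{relint}F\subseteq\operatorname{int}_L(K_r\cap L)$, Lemma 4 gives $u\in K_r+L$ for all $r$. Hence $K_r\ne K$.

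Suppose there is a cushion $(A,O)$. By Lemma 5 and induction, $O\subseteq\operatorname{int}_A(K_r\cap A)$ for all $r$. A support at a point of $O$ is then positive somewhere on $K_r\cap A$, so again $K_r\ne K$.

[If] Suppose there is no tent and no cushion. We work with cones and prove, by induction on $\dim L$, that every persistent $L$ satisfies

$$\text{(a)}\ \ K_r\cap L=K\cap L\ \text{ for all large }r,\qquad\quad\text{(b)}\ \ C(L)=K+L.$$

The theorem is (a) for $L=\Lambda(K_r)$. For $L=\{0\}$, (a) is trivial and (b) follows from (4). Let $L\neq\{0\}$, and put

$$O:=K\cap\bigcap_r\operatorname{int}_L(K_r\cap L).$$

The cone $K\cap L$ is a face of $K$. If a relative interior point of one of its faces is interior to $K_r\cap L$, then so are all the relative interior points of that face. Thus $O$ is a union of relative interiors of faces of $K\cap L$. Also $0\notin O$, because the cones $K_r$ are pointed.

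**Claim:** Let $h$ be a linear form that is nonpositive on $K\cap L$ and, for every $r$, positive somewhere on $K_r\cap L$. Then the pieces that meet both $O\cap\{h=0\}$ and $L\cap\{h>0\}$ form a sufficient family.

*Proof* Fix $\mathbf g\in\mathcal G$. For large $r$, the cone $K_r\cap L$ is a face of $K_r$, so $K_{r+1}\cap L\subseteq\sum_{P\in\mathbf g}(K_r\cap P\cap L)$. As $\mathbf g$ is finite and the $K_r$ decrease, there is a single $P\in\mathbf g$ such that $h$ is positive somewhere on $Y_r:=K_r\cap P\cap L$ for every $r$. Let

$$Y:=K\cap P\cap L,\qquad G:=Y\cap\{h=0\},$$

and take $v\in\operatorname{relint}G$. It suffices to show that $v\in O$. This holds if the persistent subspace $L':=\Lambda(\{v\})\subseteq L$ equals $L$.

Suppose that $L'\ne L$. By (a) for $L'$, for large $r$ we have $v\in\operatorname{int}_{L'}(K_r\cap L')=\operatorname{int}_{L'}(K\cap L')$. So $T_vK_r=K_r+L'$ and $T_vK=K+L'$. By (b) for $L'$, it follows that $\bigcap_rT_vK_r=T_vK$. Lemma 1(i) now gives

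$$\bigcap_rT_vY_r=T_vK\cap T_vP\cap L=T_vY=Y+\operatorname{span}G.$$

On the last cone $h$ is nonpositive and vanishes exactly on $\operatorname{span}G$. Hence the closed cones $T_vY_r\cap\{h\ge0\}$ intersect in $\operatorname{span}G$. By Lemma 1(ii) they equal $\operatorname{span}G$ for large $r$. Then $h\le0$ on $Y_r$, contrary to the choice of $P$. $\diamond$

Suppose that (a) fails. Within $L$, the cone $K\cap L$ is defined by finitely many inequalities, so one of them, say $h_0\le0$, is violated on $K_r\cap L$ for every $r$. By the claim, $h_0$ vanishes at a point of $O$. With $A:=\{x:(x,1)\in L\}$, it is therefore a support at that point. Any support at a point of $O$ is positive somewhere on every $K_r\cap L$, so by the claim it is crossed from $O$. Thus $A$ and $\{x:(x,1)\in O\}$ form a cushion, a contradiction. This proves (a).

By (a), the face $F:=K\cap L$ spans $L$, and every inner piece meets $\operatorname{relint}F$. Since there is no tent, (6) shows that the second sum in (4) lies in $K+L$. If $P$ is not inner, then (3) and (b) for $L_P$ give $C_P(L)\subseteq C(L_P)+L=K+L$. So $C(L)\subseteq K+L$, and the reverse inclusion is clear. This proves (b). $\square$

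For a single linear chance constraint, a simple condition already prevents the quantile bounds from reaching the optimal value.

**Corollary 1** *Let $\tau=0$ and $\mathcal X^i=\{x:(a^i)^\top x\ge b_i\}$. Let $x^*$ be optimal for (1), and let $G$ be the smallest face of $S$ containing $x^*$. Suppose that $c^\top x$ is not constant on $G$, and that each scenario constraint active at $x^*$ is violated by some point of $X\cap G$. Then $\min\{c^\top x:x\in S^r\}<c^\top x^*$ for every $r$.*

*Proof* Let $A=\operatorname{aff}G$, let $h$ be a support at $x^*$, and let $x^*\in\mathcal X^i$. We show that $S\cap\mathcal X^i$ meets $A\cap\{h>0\}$.

This is clear if constraint $i$ is inactive. Otherwise take $x'\in X\cap G$ that violates it. The direction $x^*-x'$ increases $(a^i)^\top x$ and does not decrease $h$. A small perturbation of this direction parallel to $A$ increases both, and a short step along it stays in $G$.

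So $h$ is crossed from $\{x^*\}$. By Lemma 5 and induction, $x^*\in\operatorname{int}_A(S^r\cap A)$ for every $r$. Since $c^\top x$ is not constant on $A$, the result follows. $\square$

The following examples show that both obstructions are needed in Theorem 2. Each has three equally likely scenarios and $\epsilon=1/3$. Note that a vertex $v$ of $K$ never carries a tent, since $v+\lambda d$ would then be feasible for small $\lambda>0$.

*Example 1* Let $S=[-1,1]\times[0,1]$, with scenario constraints $x_2\le0$, $x_2\le x_1$ and $x_2\le-x_1$. Then $K=[-1,1]\times\{0\}$, and the last two scenarios make $(K,(0,1))$ a tent. A cushion would satisfy $O\subseteq\operatorname{int}_A(S^1\cap A)$, which forces $A\subseteq\{x_2=0\}$. But then $S^1\cap A=K\cap A$, and no point of $O$ has a support. So there is no cushion. $\diamond$

*Example 2* In [16, Example 2], $S=[0,2]^2$ and the scenario constraints are $2x_1+0.5x_2\ge1$, $0.5x_1+2x_2\ge1$ and $x_1+x_2\ge1$. The first two are active at the vertex $v=(0.4,0.4)$ of $K$, and they are violated by the feasible points $(0,1)$ and $(1,0)$ respectively. By the proof of Corollary 1, $(\mathbb R^2,\{v\})$ is a cushion. The relative interior of each edge at $v$ meets only one scenario set, and the other edges lie on the boundary of $S$. So there is no tent. $\diamond$

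## 5 Deciding finite convergence

### 5.1 An algorithm

A cushion may involve exponentially many faces, but its subspace $A$ has only $O(n^2)$ real parameters. We exploit this with the following standard result [6, 14]. Given $s$ integer polynomials of degree at most $\delta$ in $k$ variables, one can list all their realizable sign vectors, and one can eliminate a block of existential quantifiers from a formula built on them. Each task takes time $(s\delta)^{k^{O(1)}}$, times a polynomial in the coefficient size and the length of the formula.

**Theorem 3** *Under the assumptions of Section 1, whether a CCP of encoding length $\ell$ has finite quantile rank can be decided in time $2^{\ell^{O(1)}}$. If $\tau=0$ and $n$ is fixed, it can be decided in polynomial time.*

*Proof* Call a quantity *small* if it is $2^{\ell^{O(1)}}$ in general and $\ell^{O(1)}$ when $\tau=0$ and $n$ is fixed.

The number of pieces is small. Each vertex of $K$ is determined by $n$ of their inequalities, so $K$ and its faces can be listed in small time. By linear programming we record which pieces meet the relative interior of each face. Sufficiency is tested by adding probabilities. By Theorem 2, it remains to look for tents and cushions.

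(i) Fix a face $F$. The conditions that $K$ meets $H$, or that a given piece meets $H$, are existential formulas in $d$ with $O(n)$ variables. Eliminating the quantifiers and listing sign vectors gives all realizable combinations of truth values. This finds a tent if one exists.

(ii) Fix a face $E$, and write $A=\{x:Bx=b\}$ with $B\in\mathbb R^{n\times n}$. Consider pairs $(A,h)$ such that $K\cap A=E$ and $h$ is a support at some point of $E$. The *pattern* of such a pair is $(F,\mathcal Q)$, where $F=E\cap\{h=0\}$ and $\mathcal Q$ is the family of pieces meeting $A\cap\{h>0\}$. Let $\Pi(A)$ be the set of patterns that occur with $A$.

All these conditions are Boolean combinations of a small number of existential formulas in $O(n^2)$ variables. Eliminating quantifiers and listing sign vectors in $(B,b,h)$ gives a small list of all patterns, each with a quantifier-free formula. We eliminate $h$ from each formula and list the sign vectors in $(B,b)$ of all resulting polynomials. This yields every possible nonempty set $\Pi(A)$ in small time.

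Given $\Pi(A)$, start with $O=E$. While some $(F,\mathcal Q)\in\Pi(A)$ has $F\cap O\ne\emptyset$ and the members of $\mathcal Q$ meeting $F\cap O$ are not sufficient, replace $O$ by $O\setminus F$. The set $O$ remains a union of relative interiors of faces, so the number of steps is small.

If $(A,O')$ is a cushion with $O'\subseteq O$, a removed face cannot meet $O'$. Hence $O'\subseteq O$ throughout. Conversely, if the final $O$ meets the face of some pattern in $\Pi(A)$, then $(A,O)$ is a cushion. So this last condition holds exactly when $A$ carries a cushion. $\square$

### 5.2 Complexity

The removal procedure above resembles the solution of a two-player game. We show that it can simulate one.

**Definition 6** A *cube game* is a partition of $\{0,1\}^m$ into explicitly listed subcubes $\Phi$, each with two sets $D_1(\Phi),D_2(\Phi)\subseteq[m]$. For $v\in\Phi$ we write $D_a(v):=D_a(\Phi)$. A vertex $v$ is *sustained* by $W\subseteq\{0,1\}^m$ if, for each $a\in\{1,2\}$, some $w\in W\setminus\{v\}$ agrees with $v$ outside $D_a(v)$. The set $W$ is *safe* if it sustains all its members.

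**Lemma 6** *Deciding whether a cube game has a nonempty safe set is EXPTIME-hard.*

*Proof* (i) Consider programs on a vector $y$ of bits. Each line is an assignment $y_j:=0$ or $y_j:=1$ with one successor line, a test of one bit with two successors, an existential or universal choice between two successors, or a failure. A state is a line together with a value of $y$. Call a set of states safe if it contains no failure state, at least one successor of each of its existential states, and all successors of its other states.

Every language in EXPTIME is decided by an alternating Turing machine in polynomial space [7]. We may assume binary branching, and that on the given input all computations take fewer than $2^s-1$ steps, with $s$ polynomial. We write a program of polynomial size that stores a configuration and an $s$-bit counter. An initialization block sets all bits to the initial configuration with counter zero. A main loop with an acyclic body then does the following.

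- It fails if the configuration is invalid or rejecting, or if the counter is full.
- Otherwise, if the configuration is accepting, it jumps to the initialization block.
- Otherwise it increments the counter and performs one step of the machine, using a choice of the appropriate kind.

If the machine accepts, the states reached under an accepting strategy form a nonempty safe set. Conversely, a nonempty safe set contains an infinite run. Because of the counter, this run executes the initialization block, so the set contains the initial state at the head of the loop. By downward induction on the counter, every state of the set at the head of the loop holds a configuration from which the machine accepts. Hence the machine accepts.

(ii) We turn the program into a cube game. Insert two assignments to an unused bit on every arc of the control flow graph, so that it has no loops and no parallel or opposite arcs. The coordinates are the bits $y_j$ and one bit $z_k$ for each line $k$. The vertex $(y,e_k)$ represents the state at line $k$, and $(y,e_k+e_l)$ represents a jump in progress along an arc $k\to l$. Define $D_1$ and $D_2$ as follows.

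| Vertex | $D_1$ | $D_2$ |
|---|---|---|
| jump in progress along $k\to l$ | $\{z_k\}$ | $\{z_k\}$ |
| assignment, $y_j$ differs from the assigned value | $\{y_j\}$ | $\{y_j\}$ |
| assignment with successor $l$, $y_j$ has the assigned value | $\{z_l\}$ | $\{z_l\}$ |
| test that selects successor $l$ | $\{z_l\}$ | $\{z_l\}$ |
| universal choice between $l$ and $l'$ | $\{z_l\}$ | $\{z_{l'}\}$ |
| existential choice between $l$ and $l'$ | $\{z_l,z_{l'}\}$ | $\{z_l,z_{l'}\}$ |
| failure, or any other value of $z$ | $\emptyset$ | $\emptyset$ |

Vertices in the last row lie in no safe set. In particular, an existential choice cannot set both $z_l$ and $z_{l'}$. So the states represented in a nonempty safe set of vertices form a nonempty safe set of states. Conversely, a safe set of states becomes a safe set of vertices once the intermediate vertices of its transitions are added.

Finally, $D_1$ and $D_2$ are computed by a decision tree that reads $z$ until no state or jump is consistent with the bits read, and then reads at most one bit of $y$. Its $O(m^2)$ leaves give the partition into subcubes. $\square$

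**Theorem 4** *Deciding whether a CCP satisfying the assumptions of Section 1 has finite quantile rank is EXPTIME-complete. It is EXPTIME-hard even when $\tau=0$, the scenarios are equally likely, $S$ and all $\mathcal X^i$ are boxes with bounds in $\{-1,0,1,2\}$, and $X=\{0,1\}^n$. For these instances it is also EXPTIME-hard to decide whether $x_n\ge0$ has finite rank.*

*Proof* Membership in EXPTIME is Theorem 3. For hardness, take a cube game with $q$ subcubes. Append three *idle* coordinates, which are free in every subcube and belong to no $D_a(\Phi)$. This does not affect the existence of a nonempty safe set.

Let $n=m+3$ and $S=[-1,2]^n$. We use two kinds of scenarios.

- For each $j\in[n]$, there are two copies of $\{x\in S:x_j=0\}$ and two copies of $\{x\in S:x_j=1\}$. We call these *coordinate scenarios*.
- For each $\Phi$ and $a\in\{1,2\}$, there is a box $B_a(\Phi)$ whose $j$th interval is given below.

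| | $\Phi$ fixes $x_j=0$ | $\Phi$ fixes $x_j=1$ | $x_j$ is free in $\Phi$ |
|---|---|---|---|
| $j\notin D_a(\Phi)$ | $\{0\}$ | $\{1\}$ | $[0,1]$ |
| $j\in D_a(\Phi)$ | $[-1,0]$ | $[1,2]$ | $[-1,2]$ |

Thus $N=4n+2q$. Set $1-\epsilon=(2n+2)/N$, so that a family is sufficient exactly when it has at least $2n+2$ scenarios.

Two different subcubes fix some coordinate to opposite values, so their boxes are disjoint. Hence a binary point lies in exactly $2n+2$ scenarios, and any other point lies in at most $2n$. So $X=\{0,1\}^n$ and $K=[0,1]^n$. Note also that every scenario set meets $K$ in a face of $K$.

Let $W_0=\{0,1\}^n$, and let $W_{r+1}$ consist of the members of $W_r$ that are sustained by $W_r$. Each $W_r$ contains every safe set and is invariant under flipping idle coordinates.

**Claim 1:** $W_r\subseteq\operatorname{int}K_r$ for all $r$.

*Proof* We use induction and Lemma 5 with $A=\mathbb R^n$ and $O=W_r$. Let $h$ be a support at $v\in W_{r+1}$, and let $J\neq\emptyset$ be the set of coordinates on which $h$ depends. Its zero set in $K$ is $F=\{x\in K:x_j=v_j,\ j\in J\}$. Moving a point of $F$ out of the cube along any coordinate in $J$ makes $h$ positive.

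Call a scenario *good* if it meets both $W_r\cap F$ and $\{h>0\}$. A coordinate scenario for $x_j$ is good if it meets $W_r\cap F$ and $J\ne\{j\}$. A box $B_a(\Phi)$ containing $v$ is good if $D_a(v)\cap J\ne\emptyset$. We need $2n+2$ good scenarios.

If $|J|=1$, then $2n-2$ coordinate scenarios containing $v$ are good. At least two idle coordinates lie outside $J$, and flipping them gives four more good scenarios.

If $|J|\ge2$, all $2n$ coordinate scenarios containing $v$ are good. If both boxes containing $v$ are good, we are done. Otherwise $D_a(v)\cap J=\emptyset$ for some $a$. Since $v$ is sustained by $W_r$, there is then a vertex $w\in W_r\cap F$ with $w_j\ne v_j$ for some $j$. The two copies of $\{x_j=w_j\}$ are good. $\diamond$

If a nonempty safe set exists, every $W_r$ contains a vertex whose idle coordinate $x_n$ is zero. By Claim 1, the inequality $x_n\ge0$ does not have finite rank, and the quantile rank is infinite.

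**Claim 2:** If the quantile rank is infinite, there is a nonempty safe set.

*Proof* A scenario set that meets the relative interior of a face of $K$ contains that face. So if the scenarios meeting $\operatorname{relint}G$ form a sufficient family, then $G\subseteq X$, and $G$ is a vertex. Since vertices carry no tents, there is no tent. By Theorem 2 there is a cushion $(A,O)$. Put $E=K\cap A$ and $W=O\cap\{0,1\}^n$.

We first show that every face of $K$ that meets $O$ has a vertex in $W$. Let $G$ be a minimal face meeting $O$, so that $G\subseteq E$ and $G\cap O=\operatorname{relint}G$. We have $\operatorname{aff}G\ne A$, since otherwise $O=\operatorname{relint}G$ and no point of $O$ has a support. Hence some support has zero set $G$ in $E$. If $G\neq E$, take a function exposing $G$ in $E$. If $G=E$, take any affine function that vanishes on $E$ and not on $A$. This support is crossed from $O$, so $G$ is a vertex by the previous paragraph. In particular, $W\neq\emptyset$.

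Suppose that $W$ is not safe. Then there are $v\in W$ and $a\in\{1,2\}$ such that the face

$$F=\{x\in K:\ x_j=v_j\text{ for all }j\notin D_a(v)\}$$

satisfies $W\cap F=\{v\}$. A scenario set that meets $O\cap F$ intersects $F$ in a face that meets $O$, so it contains $v$. Thus only the $2n+2$ scenarios containing $v$ can meet $O\cap F$. To get a contradiction, it suffices to find a support $h$ at $v$ with $O\cap\{h=0\}\subseteq F$ that is nonpositive on one of these scenarios.

If $E\not\subseteq F$, take $h(x)=\sum_{j\notin D_a(v)}(2v_j-1)(x_j-v_j)$. Its zero set in $K$ is $F$, and it is nonpositive on the box $B_a(\Phi)$ containing $v$.

If $E\subseteq F$, choose $j$ such that $x_j$ is nonconstant on $A$, and take $h(x)=(2v_j-1)(x_j-v_j)$. It vanishes on the coordinate scenario $\{x_j=v_j\}$.

In both cases $h$ is not crossed from $O$, a contradiction. $\diamond$

So the quantile rank is finite exactly when there is no nonempty safe set, and this is also exactly when $x_n\ge0$ has finite rank. Since EXPTIME is closed under complement, Lemma 6 completes the proof. $\square$

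By the time hierarchy theorem, no polynomial time algorithm decides finite convergence. In contrast, the decision version of (1) itself is in NP, being a mixed integer linear program [8].

**Corollary 2** *There are instances of the form in Theorem 4, with arbitrarily large $n$ and $N=O(n^2)$, whose quantile rank is finite and at least $2^{\Omega(n)}$.*

*Proof* Take a deterministic program with $O(s)$ lines that repeatedly increments an $s$-bit counter and fails on overflow. The constructions above give an instance with $n=O(s)$ and $N=O(n^2)$. Every run fails, so there is no nonempty safe set, and the rank is finite by Claim 2. The run from counter zero has at least $2^s$ steps, so $W_{2^s}\ne\emptyset$. By Claim 1, the rank exceeds $2^s$. $\square$

## 6 Conclusion

We studied when quantile closures converge finitely for feasible, bounded and rational mixed integer linear CCPs with finitely many scenarios. We showed that (i) the inequalities of finite rank have a finite and computable description; (ii) tents and cushions are the only obstructions to finite convergence; and (iii) deciding finite convergence is EXPTIME-complete. The first two results hold for all disjunctive systems in the sense of Definition 1.

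Two questions remain open. Theorem 3 implies that a finite quantile rank is bounded by a computable function of the input size, but we do not know whether the bound is singly exponential. For an individual inequality, we showed that finiteness of the rank is decidable and EXPTIME-hard, but we did not determine its exact complexity.

## References

1. G. Averkov. On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526, 2011.
2. E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.
3. E. Balas, J. M. Tama, and J. Tind. Sequential convexification in reverse convex and disjunctive programming. *Mathematical Programming*, 44:337–350, 1989.
4. A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023, 2020.
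5. A. Basu, G. Cornuéjols, and F. Margot. Intersection cuts with infinite split rank. *Mathematics of Operations Research*, 37(1):21–40, 2012.
6. S. Basu, R. Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43(6):1002–1045, 1996.
7. A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.
8. M. Conforti, G. Cornuéjols, and G. Zambelli. *Integer Programming*. Springer, 2014.
9. W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.
10. A. Del Pia. On the rank of disjunctive cuts. *Mathematics of Operations Research*, 37(2):372–378, 2012.
11. J. Luedtke. A branch-and-cut decomposition algorithm for solving chance-constrained mathematical programs with finite support. *Mathematical Programming*, 146:219–244, 2014.
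12. J. H. Owen and S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming*, 89:437–448, 2001.
13. F. Qiu, S. Ahmed, S. S. Dey, and L. A. Wolsey. Covering linear programming with violations. *INFORMS Journal on Computing*, 26(3):531–546, 2014.
14. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13(3):255–352, 1992.
15. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
16. W. Xie and S. Ahmed. On quantile cuts and their closure for chance constrained optimization problems. *Mathematical Programming*, 172:621–646, 2018. Numbering refers to the manuscript of March 11, 2016.
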